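# Nesterov Acceleration on Manifolds with Only a Lower Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Nesterov acceleration to unconstrained $L$-smooth minimization on any complete Riemannian manifold whose sectional curvature is bounded from below. We use no upper bound on the curvature, no injectivity radius and no a priori bound on the iterates. Under nonnegative curvature, geodesically convex and strongly convex functions are minimized with the Euclidean rates and constants. On the same manifolds, a continuized method, which takes gradient steps at random times, attains these rates in expectation, up to numerical constants, for functions that are only star-convex or strongly star-convex. Under curvature at least $-K$, an explicit method minimizes a geodesically convex function to accuracy $\varepsilon$ with $O(\zeta\log(LR^2/\varepsilon)+\sqrt{\zeta LR^2/\varepsilon})$ gradients, where $R$ bounds the initial distance to a minimizer and $\zeta=\sqrt KR\coth(\sqrt KR)$. A lower bound in high-dimensional hyperbolic space shows that, for small $\varepsilon$, this is optimal among deterministic algorithms.

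## 1. Introduction

Many optimization problems in statistics and machine learning are posed on curved spaces, such as spheres, Grassmannians, or spaces of covariance matrices. Gradient descent carries over to these spaces, and its analysis needs only a lower bound on the sectional curvature (Zhang and Sra, 2016). It is natural to ask the same of the acceleration of Nesterov (1983).

Let $M$ be a complete connected Riemannian manifold with sectional curvature at least $-K$, where $K\geq0$. Let $f:M\to\mathbb R$ have a global minimizer $x_*$, at distance at most $R$ from a starting point $x_0$. Our standing assumption is $L$-smoothness:
$$
f(\exp_xu)\leq f(x)+\langle\nabla f(x),u\rangle+\frac L2\|u\|^2,\qquad x\in M,\ u\in T_xM. \tag{1}
$$
If $M=\mathbb R^d$ and $f$ is convex, Nesterov's method has error $O(LR^2/k^2)$ after $k$ gradients. On a manifold, the rates involve
$$
\zeta=\zeta_K(R),\qquad \zeta_K(s)=\sqrt Ks\coth(\sqrt Ks),
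$$
with $\zeta_K(s)=1$ when $\sqrt Ks=0$. The number $\zeta$ is of order $1+\sqrt KR$.

Riemannian acceleration has been obtained near the minimizer (Zhang and Sra, 2018), after a transient phase (Ahn and Sra, 2020), in constant curvature (Martínez-Rubio, 2022), and on bounded domains (Kim and Yang, 2022; Martínez-Rubio and Pokutta, 2023). On Hadamard manifolds, Martínez-Rubio et al. (2023) need $\zeta+\sqrt{\zeta LR^2/\varepsilon}$ gradients, up to logarithmic factors, with a method that solves auxiliary subproblems. All these results also assume an *upper* bound on the curvature. When this bound is positive, it limits the size of the domain. In contrast, the differential equation of Alimisis et al. (2020) is accelerated under a lower bound alone. As far as we know, no algorithm has been shown to share this property.

In the other direction, negative curvature is a real obstruction (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). However, curvature and accuracy contribute separate terms to the lower bounds of Criscitiello and Boumal (2023), whereas they multiply in the upper bounds.

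Our starting point is the continuized acceleration of Berthier et al. (2021), who name non-Euclidean settings as a direction for future work. Their process moves on a straight line between gradient steps, so it can be simulated exactly wherever geodesics can be computed. Moreover, its analysis uses convexity only between the current point and $x_*$ (Wang and Wibisono, 2023; Hermant et al., 2025). This matters under positive curvature, where convex functions are scarce.

The difficulty lies in the second variable $z$ of the method, which is located ahead of the current point $x$. Comparing its coordinates before and after a gradient step is what usually requires curvature bounds on both sides. We store instead a point $w$ located *behind* $x$, and we express the Lyapunov function through the side lengths of the triangle $(x,w,x_*)$. Every comparison that we then need has the sign given by a lower curvature bound. We obtain the following results.

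- For $K=0$, a continuized method is accelerated on quasar-convex functions, a class that contains the star-convex ones (Theorem 2).
- For $K=0$ and convex $f$, Nesterov's iteration with geodesic extrapolation has the Euclidean rates and constants (Theorem 3). The proof also accelerates an idealized forward-backward scheme in Wasserstein space (Corollary 1).
- For $K>0$ and convex $f$, the same iteration with a speed limit needs $O(\zeta\log(LR^2/\varepsilon)+\sqrt{\zeta LR^2/\varepsilon})$ gradients (Theorem 4).
- For small $\varepsilon$ and in high dimension, no deterministic algorithm improves on this count by more than a constant factor (Theorem 5 and Corollary 2).

**Notations.** A vector $v\in T_xM$ is *minimal from $x$ to $p$* if $\exp_xv=p$ and $\|v\|=d(x,p)$. Such a vector exists by completeness, and $\log_xp$ denotes an arbitrary measurable choice of one. We write $F=f-f(x_*)$, and $B_r$ for the closed ball of radius $r\leq\infty$ around $x_*$. The symbol $\nabla f$ may stand for any measurable vector field that satisfies (1). This allows concave kinks, like those of a squared distance at the cut locus.

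**Structure of the paper.** Section 2 fixes the convexity assumptions and recalls the Euclidean process. Section 3 builds its analogue under nonnegative curvature. Section 4 turns to discrete iterations, Section 5 to negative curvature and Section 6 to noisy gradients. Complete proofs are in the appendices.

## 2. Reminders on geodesic convexity and on the continuized acceleration

Let $\mu\geq0$. We say that $f$ is *$\mu$-convex on $B_r$* if, for all $x,p\in B_r$, some minimal vector $v$ from $x$ to $p$ satisfies
$$
f(p)\geq f(x)+\langle\nabla f(x),v\rangle+\frac\mu2\|v\|^2. \tag{2}
$$
This is the first-order form of geodesic convexity ($\mu=0$) or strong convexity ($\mu>0$).

Let $\rho\in(0,1]$. Following Hinder et al. (2020), we say that $f$ is *$(\rho,\mu)$-quasar-convex on $B_r$* if, for all $x\in B_r$, some minimal vector $v$ from $x$ to $x_*$ satisfies
$$
\langle\nabla f(x),v\rangle\leq-\rho\Big(F(x)+\frac\mu2\|v\|^2\Big). \tag{3}
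$$
The case $\rho=1$ is star-convexity, or strong star-convexity if $\mu>0$.

Condition (3) is much weaker than (2). For instance, a quadratic form on the unit sphere satisfies $F=c\sin^2s$ along each unit-speed geodesic issued from $x_*$. It is therefore quasar-convex on $B_r$ for every $r<\pi/2$, with $\rho=\min(1,2r\cot r)$. Its region of convexity, in contrast, shrinks with the spectral gap (see Alimisis and Vandereycken, 2024).

Let $T_1<T_2<\cdots$ be the points of a Poisson process $N$ of rate $1$. In $\mathbb R^d$, the continuized acceleration starts from $z_0=x_0$ and solves
$$
\begin{aligned}
\mathrm dx_t&=\eta_t(z_t-x_t)\,\mathrm dt-\gamma\nabla f(x_{t-})\,\mathrm dN(t),\\
\mathrm dz_t&=\eta_t'(x_t-z_t)\,\mathrm dt-\gamma_t'\nabla f(x_{t-})\,\mathrm dN(t).
\end{aligned} \tag{4}
$$

**Theorem 1** (Berthier et al., 2021). *Let $M=\mathbb R^d$. For suitable parameters, the following holds.*

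1. *If $f$ is convex, then $\mathbb EF(x_t)\leq2LR^2/t^2$.*
2. *If $f$ is $\mu$-convex with $\mu>0$, then $\mathbb EF(x_t)\leq(F(x_0)+\frac\mu2R^2)e^{-t\sqrt{\mu/L}}$.*

Wang and Wibisono (2023) extended this theorem to quasar-convex functions on $\mathbb R^d$. On manifolds, Alimisis et al. (2021) treat such functions with a geodesic search. Their bound has an additional error term that depends on both curvature bounds.

## 3. Continuized acceleration under nonnegative curvature

In this section $K=0$. We first rewrite (4). For $m>0$, define the *anchor* $w$ by $z=x+m(x-w)$. The gradient step of (4) leaves $w$ unchanged when $m$ equals
$$
\bar m_t=\gamma_t'/\gamma-1.
$$
Thus $z$ can be updated by aiming from $w$ through the new position $x$. This operation makes sense on a manifold.

The state of our process consists of a point $x_t\in M$, a vector $b_t\in T_{x_t}M$ and a number $m_t\geq0$. The anchor is $w_t=\exp_{x_t}b_t$, and the vector $\xi_t=-m_tb_t$ plays the role of $z_t-x_t$. We start from $x_0$, $b_0=0$ and $m_0=\bar m_0$. The *events* are the times $T_k$ and the positive integers.

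**Mixing.** Between events, with $\nabla_t$ the covariant derivative,
$$
\dot x_t=-\eta_tm_tb_t,\qquad\nabla_tb_t=\eta_tm_tb_t,\qquad\dot m_t=-\eta_tm_t(1+m_t)-\eta_t'm_t. \tag{5}
$$
The anchor stays fixed, and $x_t$ follows a geodesic issued from it. Equation (5) gives $\dot x_t=\eta_t\xi_t$ and $\nabla_t\xi_t=-(\eta_t+\eta_t')\xi_t$.

**Realignment.** At every event $t$, we set, in this order,
$$
b\leftarrow\frac m{\bar m_t}\log_xw,\qquad m\leftarrow\bar m_t,\qquad w\leftarrow\exp_xb. \tag{6}
$$

**Gradient step.** If the event is one of the $T_k$, we then set
$$
x\leftarrow\exp_x(-\gamma\nabla f(x)),\qquad b\leftarrow\log_xw, \tag{7}
$$
where the logarithm is taken at the new point.

In $\mathbb R^d$, realignment changes neither $x$ nor $\xi$, and $(x_t,x_t+\xi_t)$ solves (4). On $M$, realignment replaces a geodesic that may have crossed the cut locus by a minimizing one.

**Theorem 2** (Convergence of the continuized acceleration). *Assume that $K=0$ and that $f$ is $(\rho,\mu)$-quasar-convex on $B_r$, with $R<r\leq\infty$. Take $\gamma=1/(2L)$. Let $\mathcal E$ be the event that $d(x_t,x_*)<r$ for all $t$; it has probability one if $r=\infty$.*

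1. *With $\eta_t=\frac2{16+\rho t}$, $\eta_t'=0$ and $\gamma_t'=\frac{16+\rho t}{32L}$,*
$$
\mathbb E[F(x_t)\mathbf 1_{\mathcal E}]\leq\frac{160\,LR^2}{(16+\rho t)^2},\qquad\mathbb P(\mathcal E)\geq1-\frac{15R^2}{r^2}.
$$
2. *Suppose that $0<4\mu<L$. With $\eta_t=\frac14\sqrt{\mu/L}$, $\eta_t'=\rho\eta_t$ and $\gamma_t'=\frac1{4\sqrt{\mu L}}$,*
$$
\mathbb E[F(x_t)\mathbf 1_{\mathcal E}]\leq\Big(F(x_0)+\frac\mu2R^2\Big)\exp\Big(-\frac\rho4\sqrt{\frac\mu L}\,t\Big),\qquad\mathbb P(\mathcal E)\geq1-\frac{3R^2+6F(x_0)/\mu}{r^2}.
$$

The condition $4\mu<L$ can always be met by increasing $L$. The expected number of gradients used up to time $t$ is $t$.

*Outline.* The full proof is in Appendix B.1. In $\mathbb R^d$, the relation $z=x+m(x-w)$ gives
$$
\|z-x_*\|^2=(1+m)\,d(x,x_*)^2-m\,d(w,x_*)^2+m(1+m)\,d(x,w)^2. \tag{8}
$$
On $M$, the right-hand side serves as a substitute for the left-hand side. It is nonnegative by the triangle inequality. A gradient step changes only the two terms with positive coefficients, and Toponogov's theorem bounds both by their Euclidean values. Moving $x$ or $w$ forward along their geodesic is also favorable, because $d(\cdot,x_*)^2$ is at most as convex as in flat space.

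One error remains. Past the cut locus of $w$, the direction of motion differs from the direction in which $d(\cdot,w)$ increases fastest. But then this distance grows more slowly than arc length, at a rate that is quadratic in the discrepancy. Since the gradient step occurs at a Poisson time, both effects appear in the same drift, where Young's inequality absorbs the error.

## 4. Discrete implementations, with random or deterministic parameters

The process of Section 3 requires no numerical integration. If $s<t$ are consecutive events, set
$$
E_{s,t}=\exp\Big(-\int_s^t(\eta_u+\eta_u')\,\mathrm du\Big),\qquad\sigma_{s,t}=\int_s^t\eta_uE_{s,u}\,\mathrm du.
$$
The solution of (5) is
$$
x_{t-}=\exp_{x_s}(\sigma_{s,t}\xi_s),\qquad w_{t-}=w_s,\qquad m_{t-}=\frac{m_sE_{s,t}}{1+\sigma_{s,t}m_s}.
$$
For the first choice of parameters, $E_{s,t}=\big(\frac{16+\rho s}{16+\rho t}\big)^{2/\rho}$ and $\sigma_{s,t}=1-E_{s,t}$. For the second, $E_{s,t}=e^{-(1+\rho)\eta(t-s)}$ and $\sigma_{s,t}=(1-E_{s,t})/(1+\rho)$. Each event costs at most three exponential maps and two logarithms.

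When $f$ is convex, randomness is not needed and the previous iterate can serve as the anchor. With $x_{-1}=x_0$, consider
$$
y_k=\exp_{x_k}\big(-\beta_k\log_{x_k}x_{k-1}\big),\qquad x_{k+1}=\exp_{y_k}\big(-\gamma_k\nabla f(y_k)\big). \tag{9}
$$
This is the direct transcription of Nesterov's method. Iterations of this kind have been used without an accelerated guarantee (see Huang and Wei, 2022).

**Theorem 3** (Euclidean rates under nonnegative curvature). *Assume that $K=0$ and take $\gamma_k=1/L$.*

1. *If $f$ is $0$-convex on $B_R$ and $\beta_k=\frac{\max(k-1,0)}{k+2}$, then for $k\geq1$,*
$$
F(x_k)\leq\frac{2LR^2}{(k+1)^2}.
$$
2. *Let $0<\mu\leq L$ and $r^2=R^2+2F(x_0)/\mu$. If $f$ is $\mu$-convex on $B_r$ and $\beta_k=\frac{1-\sqrt{\mu/L}}{1+\sqrt{\mu/L}}$, then*
$$
F(x_k)\leq\Big(F(x_0)+\frac\mu2R^2\Big)\Big(1-\sqrt{\frac\mu L}\Big)^k.
$$

*In both cases, the points $x_k$ and $y_k$ stay in the ball on which convexity is assumed.*

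The proof is in Appendix C.1. It is the classical Euclidean argument (see Beck and Teboulle, 2009), rewritten with (8). The theorem applies, for example, to a convex cone whose tip is rounded at an arbitrarily small scale, with bounds that do not depend on this scale.

Since the proof uses only distances, it extends beyond manifolds. Let $\pi\propto e^{-V}$ be a probability measure on $\mathbb R^d$, where $V$ is $L$-smooth and $\mu$-convex, $\mu\geq0$. Let $H(\nu)=\int\nu\log\nu$, and let $W_2$ be the Wasserstein distance. Given an optimal coupling $(X_{k-1},X_k)$ of $\nu_{k-1}$ and $\nu_k$, with $\nu_{-1}=\nu_0$, define
$$
Y_k=X_k+\beta_k(X_k-X_{k-1}),\qquad
\nu_{k+1}=\operatorname*{argmin}_\nu\Big\{H(\nu)+\frac L2W_2^2\Big(\nu,\operatorname{Law}\big(Y_k-\tfrac1L\nabla V(Y_k)\big)\Big)\Big\}.
$$
For $\beta_k=0$, this is the scheme analyzed by Salim et al. (2020). It is idealized, because the minimization has no closed form in general.

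**Corollary 1.** *Let $\nu_0$ have a finite second moment and finite entropy. With the respective choices of $\beta_k$, the two bounds of Theorem 3 hold for $\nu_k$, with $F=\operatorname{KL}(\cdot\,|\,\pi)$ and $R=W_2(\nu_0,\pi)$. The second bound requires $\mu>0$.*

This corollary is proved in Appendix C.2.

## 5. The price of negative curvature

When $K>0$, two adjustments are needed. We replace the squared distance to $x_*$ by a function whose second derivative is bounded above on all of $M$. We also prevent any extrapolation from being longer than $1/\sqrt K$.

Start from $A_0=2/(\zeta L)$ and $m_0=0$. At step $k$, compute $s_k=m_kd(x_k,x_{k-1})$ and
$$
\begin{gathered}
\frac1{\tau_k}=\max\big\{4,\ \sqrt{2LA_k},\ \sqrt Ks_k\big\},\qquad\beta_k=\tau_km_k,\qquad\gamma_k=\frac{A_k\tau_k^2}{2(1-\tau_k)},\\
m_{k+1}=\frac1{\tau_k}-1,\qquad A_{k+1}=\Big(1+\frac{\tau_k}{3\zeta}\Big)A_k.
\end{gathered} \tag{10}
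$$
These parameters require the knowledge of $K$, $L$ and $R$.

**Theorem 4** (Convergence under a lower curvature bound). *Assume that $K>0$ and that $f$ is $0$-convex on $B_{3R}$. The iterates (9)–(10) stay in $B_{3R}$. For $0<\varepsilon\leq LR^2$, we have $F(x_k)\leq\varepsilon$ whenever*
$$
k\geq27\,\zeta\log_2\frac{3LR^2}\varepsilon+48\sqrt{\frac{\zeta LR^2}\varepsilon}.
$$

The proof is in Appendix C.3. The next result shows that the factor $\sqrt\zeta$ in the leading term cannot be removed.

**Theorem 5** (Lower bound). *Let $K,L,R>0$ with $\sqrt KR\geq5$, and let $n\geq\sqrt KR/5$ be an integer. Let $M$ be the hyperbolic space of curvature $-K$ and dimension $3n+2$, and let $x_0\in M$. Consider a deterministic algorithm that queries $(f,\nabla f)$ at $n$ arbitrary points and returns a point $\hat x$. There is a differentiable $L$-smooth function $f$, convex along every geodesic and with a minimizer within distance $R$ of $x_0$, such that*
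$$
F(\hat x)\geq10^{-4}\,\frac{\zeta LR^2}{n^2}.
$$

The proof, in Appendix D, turns an ill-conditioned Euclidean quadratic into a convex function on hyperbolic space. To travel a distance $R$ towards the minimizer, an algorithm must solve the quadratic problem to precision $e^{-c\sqrt KR}$. The logarithm of the precision in the Euclidean lower bound then becomes the curvature factor.

**Corollary 2.** *There is a numerical constant $c>0$ such that the following holds for $\varepsilon\leq cLR^2/(\zeta\log^2(2\zeta))$. In the worst case over complete manifolds of any dimension with curvature at least $-K$, the deterministic first-order query complexity of $L$-smooth geodesically convex minimization is*
$$
\Theta\Big(\sqrt{\zeta LR^2/\varepsilon}\Big).
$$

Indeed, in this range the first term of Theorem 4 is at most a constant times the second, and Theorem 3 covers $K=0$. The lower bound is Theorem 5 if $\sqrt KR\geq5$. Otherwise $\zeta\leq6$, and the Euclidean lower bound of Nemirovski and Yudin (1983) applies.

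## 6. Robustness to additive noise

We return to $K=0$. Suppose that step (7) uses a random vector $g(x,\omega_k)\in T_xM$ in place of $\nabla f(x)$. The $\omega_k$ are i.i.d. and independent of the Poisson process, and for all $x$,
$$
\mathbb E\,g(x,\omega)=\nabla f(x),\qquad\mathbb E\|g(x,\omega)-\nabla f(x)\|^2\leq\varsigma^2.
$$

**Theorem 6** (Continuized acceleration with noise). *Assume that $K=0$ and that $f$ is $(\rho,\mu)$-quasar-convex on all of $M$.*

1. *With the parameters of Theorem 2.1,*
$$
\mathbb EF(x_t)\leq\frac{160\,LR^2}{(16+\rho t)^2}+\frac{\varsigma^2t}{6L}.
$$
2. *If $0<4\mu<L$, then with the parameters of Theorem 2.2,*
$$
\mathbb EF(x_t)\leq\Big(F(x_0)+\frac\mu2R^2\Big)\exp\Big(-\frac\rho4\sqrt{\frac\mu L}\,t\Big)+\frac{\varsigma^2}{\rho\sqrt{\mu L}}.
$$

The proof is in Appendix B.2. For $\rho=1$, the noise terms have the same order as those of Berthier et al. (2021) in $\mathbb R^d$.

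## 7. Conclusion

Once the momentum is stored as a point behind the iterate, the analysis of Nesterov acceleration involves only distances, and it needs only one side of the comparison theorems. Positive curvature then costs nothing for smooth convex minimization. At high accuracy and in high dimension, negative curvature costs deterministic algorithms a factor of order $\sqrt\zeta$.

Several cases are not covered. We do not treat constraints, our guarantees for quasar-convex functions assume nonnegative curvature, and our lower bound does not apply to randomized algorithms.

## Appendix A. Comparison geometry toolbox

We use the hinge form of Toponogov's theorem (Cheeger and Ebin, 1975, Theorem 2.2). Let $M$ be complete with curvature at least $-K\leq0$. Let $v$ be minimal from $x$ to $p$, and let $u\in T_xM$ be arbitrary. In the plane of constant curvature $-K$, draw two sides of lengths $\|u\|$ and $\|v\|$ that meet at the angle between $u$ and $v$. Then $d(\exp_xu,p)$ is at most the length of the third side. The vector $u$ does not have to be minimal.

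Combined with the law of cosines if $K=0$, and with Lemma 5 of Zhang and Sra (2016) if $K>0$, this gives
$$
d(\exp_xu,p)^2\leq d(x,p)^2-2\langle u,v\rangle+\zeta_K(\|v\|)\|u\|^2. \tag{11}
$$

Define
$$
D(x)=d(x,x_*)^2\ \text{ if }K=0,\qquad D(x)=\frac2K\log\cosh\big(\sqrt K\,d(x,x_*)\big)\ \text{ if }K>0.
$$

**Lemma 1.** *The function $\sqrt D$ is $1$-Lipschitz. If $v$ is minimal from $x$ to $x_*$, then for all $u\in T_xM$,*
$$
D(\exp_xu)\leq D(x)-\frac{2\langle u,v\rangle}{\zeta_K(\|v\|)}+\|u\|^2. \tag{12}
$$
*Consequently, $t\mapsto D(\exp_x(tu))-t^2\|u\|^2$ is concave on $\mathbb R$.*

*Proof.* For $K=0$, the first claim is the triangle inequality and (12) is (11). Otherwise, rescale so that $K=1$. The first claim follows from $2\log\cosh s=-\log(1-\tanh^2s)\geq\tanh^2s$.

Let $\alpha$ be the angle between $u$ and $v$, and let $c=\tanh\|v\|\cos\alpha$. Toponogov's theorem and the hyperbolic law of cosines give
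$$
\cosh d(\exp_xu,x_*)\leq\cosh\|v\|\,\big(\cosh\|u\|-c\sinh\|u\|\big).
$$
The function $h(t)=\log(\cosh t-c\sinh t)$ satisfies $h(0)=0$, $h'(0)=-c$ and $h''=1-h'^2\leq1$. Hence $h(t)\leq-ct+t^2/2$, which gives (12).

Finally, by (12), the function in the last claim has an affine majorant touching it at each point. It is therefore concave. ∎

For $m,\ell\geq0$, define the analogue of (8):
$$
P(x,w,m,\ell)=(1+m)D(x)-mD(w)+m(1+m)\ell^2.
$$

**Lemma 2.** *Let $w=\exp_xb$ and $m\geq0$.*

*(a) If $\ell\geq d(x,w)$, then $P(x,w,m,\ell)\geq(\sqrt{D(x)}-m\ell)^2$.*

*(b) If $\sigma\geq0$ and $y=\exp_x(-\sigma mb)$, then*
$$
D(y)\leq(1-\sigma)D(x)+\sigma P(x,w,m,\|b\|)-\sigma(1-\sigma)m^2\|b\|^2.
$$

*(c) If $m'\geq m$, $m'>0$ and $b'=(m/m')b$, then $P(x,\exp_xb',m',\|b'\|)\leq P(x,w,m,\|b\|)$.*

*Proof.* For (a), substitute $D(w)\leq(\sqrt{D(x)}+\ell)^2$ in the definition of $P$.

For (b), put $\beta=\sigma m$. The concavity in Lemma 1, at the parameters $-\beta$, $0$ and $1$, gives
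$$
D(y)\leq(1+\beta)D(x)-\beta D(w)+\beta(1+\beta)\|b\|^2. \tag{13}
$$
The right-hand side equals the one in (b).

For (c), put $\lambda=m/m'$. Concavity gives $D(\exp_xb')\geq(1-\lambda)D(x)+\lambda D(w)-\lambda(1-\lambda)\|b\|^2$. Substitute this bound and use $m'\lambda(1-\lambda)+m'(1+m')\lambda^2=m(1+m)$. ∎

We also record two consequences of (1). First, taking $u=-\nabla f(x)/L$ gives $\|\nabla f\|^2\leq2LF$. Hence $\nabla f(x_*)=0$ and $F(x)\leq\frac L2d(x,x_*)^2$.

Second, along a geodesic, $f$ is the sum of a concave function and a quadratic. It is thus locally Lipschitz, and wherever its derivative exists, this derivative is given by the linear term of (1). For $K=0$, the same holds for $d(\cdot,p)^2$ and the linear term of (11).

## Appendix B. Analysis of the continuized acceleration

Here $K=0$. We write $a=\gamma_t'$ and omit time indices. In the first part of Theorem 2 we may take $\mu=0$. We use the weights
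$$
\text{part 1: }\ B_t=1,\ \ A_t=\frac{(16+\rho t)^2}{32L};\qquad\text{part 2: }\ B_t=e^{\rho\eta t},\ \ A_t=\frac2\mu B_t.
$$
In this appendix, $B$ without a radius denotes this weight. In both parts, $B\geq1$, $a\geq\gamma$ and
$$
a\eta=\frac\gamma8,\qquad A\eta=2Ba,\qquad\dot A=2\rho Ba,\qquad\dot B=B\eta',\qquad\eta'=\rho\mu a. \tag{14}
$$
In particular $A\gamma=16Ba^2$.

### B.1. Noiseless case: proof of Theorem 2

**The ratio $m$.** Let $\kappa=\eta(1+m)$. It equals $1/8$ at time $0$ and after every event. Between events, (5) gives
$$
\frac{\mathrm d}{\mathrm dt}\frac1\kappa=\frac1{1+m}\,\frac{\mathrm d}{\mathrm dt}\frac1\eta+\frac m{1+m}+\frac{\eta'}\eta\,\frac m{(1+m)^2}.
$$
The pair $(\frac{\mathrm d}{\mathrm dt}\frac1\eta,\frac{\eta'}\eta)$ equals $(\rho/2,0)$ in part 1 and $(0,\rho)$ in part 2. In both cases the right-hand side lies in $[0,1]$. Events are at most one time unit apart, so
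$$
\frac19\leq\kappa\leq\frac18. \tag{15}
$$
Hence $m\leq\bar m_t$. After a realignment, $b$ is therefore minimal from $x$ to the new anchor.

**The Lyapunov function.** Write $D=D(x)$, and set
$$
P=P(x,w,m,\|b\|),\qquad\psi=\|b\|^2-d(x,w)^2,\qquad\Pi=m(1+m)\psi,\qquad Q=P-\frac89\Pi.
$$
The defect $\psi$ is nonnegative and vanishes after every event. By Lemma 2(a) with $\ell^2=\|b\|^2-\frac89\psi$, we have $Q\geq0$. We study
$$
\phi=AF(x)+BQ.
$$
We also set $\hat\xi=-m\log_xw$, the value that $\xi$ would take after a realignment.

**Mixing.** The following relations hold at almost every time between events. Let $v$ be minimal from $x$ to $x_*$. By (11) with $u=b$,
$$
\dot D=2\eta m\langle b,v\rangle\leq\eta m\big(D-D(w)+\|b\|^2\big)\leq\eta(P-D). \tag{16}
$$
Since $w$ is fixed and $\frac{\mathrm d}{\mathrm dt}\|b\|^2=2\eta m\|b\|^2$,
$$
\dot P=\dot m\big(D-D(w)+(2m+1)\|b\|^2\big)+(1+m)\dot D+2\eta m^2(1+m)\|b\|^2.
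$$
Insert (5) and the first inequality of (16). The terms in $\eta$ cancel, which leaves
$$
\dot P\leq-\eta'\big(P-D+m^2\|b\|^2\big). \tag{17}
$$
Next,
$$
\dot\psi=2\eta m\big(\|b\|^2-\langle b,\log_xw\rangle\big)=\eta m\big(\psi+\|b-\log_xw\|^2\big).
$$
Together with (5), this yields
$$
\dot\Pi=-\kappa\Pi+\kappa\|\xi-\hat\xi\|^2-\eta'(\Pi+m^2\psi).
$$
We combine this with (17), then use $\psi\leq\|b\|^2$ and (15):
$$
\dot Q\leq\eta'(D-Q)+\frac89\kappa\big(\Pi-\|\xi-\hat\xi\|^2\big)\leq\eta'(D-Q)+\frac\Pi9-\frac8{81}\|\xi-\hat\xi\|^2. \tag{18}
$$
Finally, $\frac{\mathrm d}{\mathrm dt}F(x)=\eta\langle\nabla f(x),\xi\rangle$.

**Events.** View a realignment as two operations. Replacing $b$ by $\log_xw$ changes $Q$ into $P-\Pi=Q-\Pi/9$. Rescaling $b$ and $m$ then does not increase $Q$, by Lemma 2(c). In particular, $\phi$ does not increase at integer times.

After the realignment, $b=-\hat\xi/\bar m_t$ is minimal. Let $x^+=\exp_x(-\gamma g)$, with $g\in T_xM$ arbitrary. Two applications of (11) give
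$$
D(x^+)\leq D+2\gamma\langle g,v\rangle+\gamma^2\|g\|^2,\qquad d(x^+,w)^2\leq\|b\|^2+2\gamma\langle g,b\rangle+\gamma^2\|g\|^2. \tag{19}
$$
Multiply these by $1+\bar m_t$ and $\bar m_t(1+\bar m_t)$ respectively, and recall that $\gamma(1+\bar m_t)=a$. The total jump of $Q$ at a Poisson time then satisfies
$$
\Delta Q\leq-\frac\Pi9+2a\langle g,v-\hat\xi\rangle+a^2\|g\|^2. \tag{20}
$$

**The drift.** Let $x\in B_r$, take $g=\nabla f(x)$, and choose $v$ as in (3). By (1), the jump of $F(x)$ is at most $-\frac34\gamma\|g\|^2$.

Let $I$ be the sum of the derivative of $\phi$ and of the jump that $\phi$ would make at a Poisson time. By (18), (20) and (3),
$$
\begin{aligned}
I\leq{}&(\dot A-2\rho Ba)F(x)+(\dot B-B\eta')Q+B(\eta'-\rho\mu a)D\\
&+A\eta\langle g,\xi\rangle-2Ba\langle g,\hat\xi\rangle-\frac8{81}B\|\xi-\hat\xi\|^2+\Big(Ba^2-\frac34A\gamma\Big)\|g\|^2.
\end{aligned}
$$
The first line vanishes by (14). By (14) again and Young's inequality,
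$$
I\leq B\Big(2a\langle g,\xi-\hat\xi\rangle-\frac8{81}\|\xi-\hat\xi\|^2-11a^2\|g\|^2\Big)\leq\Big(\frac{81}8-11\Big)Ba^2\|g\|^2\leq-\frac12\gamma^2\|g\|^2. \tag{21}
$$

**The rates.** Let $T=\inf\{t:d(x_t,x_*)\geq r\}$, so that $\mathcal E=\{T=\infty\}$. Set
$$
S_t=\sum_{T_k\leq t}\gamma^2\|\nabla f(x_{T_k-})\|^2,\qquad Z_t=\phi_t+\frac12S_t.
$$
Compensating the Poisson jumps and using (21), we get
$$
0\leq Z_{t\wedge T}\leq\phi_0+\mathcal M_t,
$$
where $\mathcal M$ is a local martingale with $\mathcal M_0=0$. It is localized by the times $T_k$, since all quantities are bounded on a bounded time interval that contains at most $k$ gradient steps.

The process $\phi_0+\mathcal M$ is a nonnegative local martingale, hence a supermartingale. Therefore
$$
A_t\,\mathbb E[F(x_t)\mathbf 1_{\mathcal E}]\leq\phi_0,\qquad\mathbb P\Big(\sup_tZ_{t\wedge T}\geq\lambda\Big)\leq\frac{\phi_0}\lambda\quad\text{for }\lambda>0. \tag{22}
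$$
In part 1, $\phi_0\leq8F(x_0)/L+R^2\leq5R^2$. In part 2, $\phi_0\leq2F(x_0)/\mu+R^2$. This gives both rates.

**The exit probability.** By (16) and (17), $\max(D,P)$ does not increase between events. At an event $t\leq T$, the quantity $D$ increases by at most the jump of $S$, by (19) and (3). After the event, $P=Q\leq Z_t$. By induction over the events,
$$
\max(D,P)\leq\sup_{s\leq t}Z_s+S_t\leq3\sup_{s\leq t}Z_s\qquad\text{at every finite time }t\leq T.
$$
If $T<\infty$, then $D(x_T)\geq r^2$. By (22), $\mathbb P(T<\infty)\leq3\phi_0/r^2$. ∎

### B.2. With additive noise: proof of Theorem 6

Inequality (20) holds for any vector $g$, and $v$ and $\hat\xi$ do not depend on the new noise. Averaging (20) over $g=g(x,\omega)$ adds at most $a^2\varsigma^2$ to the noiseless bound. Likewise, averaging (1) adds at most $\frac L2\gamma^2\varsigma^2=\frac\gamma4\varsigma^2$ to the bound on the jump of $F(x)$. The averaged drift thus satisfies
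$$
I\leq\Big(Ba^2+\frac{A\gamma}4\Big)\varsigma^2=\frac{5A}{32L}\varsigma^2.
$$
Localization at the times $T_k$ and Fatou's lemma give
$$
A_t\,\mathbb EF(x_t)\leq\phi_0+\frac{5\varsigma^2}{32L}\int_0^tA_s\,\mathrm ds.
$$
The integral is at most $tA_t$ in part 1, and at most $\frac4\rho\sqrt{L/\mu}\,A_t$ in part 2. ∎

## Appendix C. Analysis of the deterministic iterations

In all three proofs, we write $\beta_k=\sigma_km_k$ and $m_{k+1}=1/\tau_k-1$, with $\sigma_k,\tau_k\in(0,1]$. We set
$$
F_k=F(x_k),\qquad\ell_k=d(x_k,x_{k-1}),\qquad s_k=m_k\ell_k,\qquad Q_k=P(x_k,x_{k-1},m_k,\ell_k).
$$
Then $Q_0=D(x_0)$, and $Q_k\geq0$ by Lemma 2(a). Lemma 2(b) and the definition of $Q_{k+1}$ give
$$
D(y_k)\leq(1-\sigma_k)D(x_k)+\sigma_kQ_k-\sigma_k(1-\sigma_k)s_k^2,\qquad d(y_k,x_k)\leq\sigma_ks_k, \tag{23}
$$
$$
\tau_kQ_{k+1}=D(x_{k+1})-(1-\tau_k)D(x_k)+m_{k+1}\ell_{k+1}^2. \tag{24}
$$
In particular,
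$$
D(y_k)\leq\max\{D(x_k),Q_k\},\qquad D(x_{k+1})\leq\max\{D(x_k),Q_{k+1}\}. \tag{25}
$$

### C.1. Proof of Theorem 3

Suppose that $y_k$ and $p$ lie in the ball on which (2) holds. By (1), $\|\nabla f(y_k)\|^2\leq2L(f(y_k)-f(x_{k+1}))$. Together with (11) and (2), this gives
$$
d(x_{k+1},p)^2\leq\Big(1-\frac\mu L\Big)d(y_k,p)^2+\frac2L\big(F(p)-F_{k+1}\big). \tag{26}
$$
We insert (26) in (24), with $p=x_*$ and with $p=x_k$, and then use (23).

**First part.** Take $m_0=0$ and $\sigma_k=\tau_k=2/(k+2)$, which gives the stated $\beta_k$. The terms in $s_k^2$ cancel because $m_{k+1}\tau_k^2=\tau_k(1-\tau_k)$. We obtain
$$
Q_{k+1}+\frac2{L\tau_k^2}F_{k+1}\leq Q_k+\frac{2(1-\tau_k)}{L\tau_k^2}F_k.
$$
We have $\tau_0=1$, and $(1-\tau_k)/\tau_k^2\leq1/\tau_{k-1}^2$ for $k\geq1$. Hence
$$
Q_k+\frac{(k+1)^2}{2L}F_k\leq R^2\qquad\text{for }k\geq1.
$$
By (25), the same induction keeps $x_k$ and $y_k$ in $B_R$, which justifies each use of (26).

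**Second part.** Take the constant parameters $\tau=\sqrt{\mu/L}$, $m=1/\tau-1$ and $\sigma=\tau/(1+\tau)$. By (26) and (23),
$$
\begin{aligned}
D(x_{k+1})&\leq(1-\tau)D(x_k)+\tau(1-\tau)Q_k-\frac{\tau(1-\tau)}{1+\tau}s_k^2-\frac2LF_{k+1},\\
m\ell_{k+1}^2&\leq\frac{\tau(1-\tau)}{(1+\tau)^2}s_k^2+\frac{2m}L(F_k-F_{k+1}).
\end{aligned}
$$
Then (24) gives
$$
Q_{k+1}+\frac2\mu F_{k+1}\leq(1-\tau)\Big(Q_k+\frac2\mu F_k\Big).
$$
This proves the rate. It also gives $Q_k\leq r^2$, so (25) keeps the iterates in $B_r$ throughout the induction. ∎

### C.2. Proof of Corollary 1

Take $d=W_2$ and $D=W_2^2(\cdot,\pi)$, and let $y_k$ be the law of $Y_k$. Lemma 2(a) holds in any metric space. It remains to check (23) and (26).

Clearly $W_2(y_k,\nu_k)\leq\beta_k\ell_k$. By gluing, choose $X_*\sim\pi$ optimally coupled with $X_k$. Then
$$
\begin{aligned}
D(y_k)&\leq\mathbb E\|Y_k-X_*\|^2\\
&=(1+\beta_k)D(\nu_k)-\beta_k\mathbb E\|X_{k-1}-X_*\|^2+\beta_k(1+\beta_k)\ell_k^2.
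\end{aligned}
$$
Since $\mathbb E\|X_{k-1}-X_*\|^2\geq D(\nu_{k-1})$, we obtain (13), hence (23). This extrapolation inequality appears in Gallouët et al. (2024), in the study of second-order schemes for gradient flows.

Inequality (26) is due to Salim et al. (2020). We recall the argument, because $y_k$ may have no density. Let $Y'=Y_k-\nabla V(Y_k)/L$ have law $y'$. The entropy has dense domain and is convex along generalized geodesics. By Ambrosio et al. (2008, Theorem 4.1.2 and Lemma 9.2.7), every $p$ of finite entropy and second moment satisfies
$$
W_2^2(\nu_{k+1},p)\leq W_2^2(y',p)-W_2^2(y',\nu_{k+1})+\frac2L\big(H(p)-H(\nu_{k+1})\big).
$$
Couple $X\sim p$ optimally with $Y_k$, and $X^+\sim\nu_{k+1}$ optimally with $Y'$. Then
$$
\begin{aligned}
W_2^2(y',p)-W_2^2(y',\nu_{k+1})
&\leq\mathbb E\Big[\|Y_k-X\|^2-\|Y_k-X^+\|^2+\frac2L\langle\nabla V(Y_k),X-X^+\rangle\Big]\\
&\leq\Big(1-\frac\mu L\Big)W_2^2(y_k,p)+\frac2L\mathbb E\big[V(X)-V(X^+)\big],
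\end{aligned}
$$
by the smoothness and $\mu$-convexity of $V$. The two displays give (26), and the computation of Appendix C.1 applies. ∎

### C.3. Proof of Theorem 4

Take $\sigma_k=\tau_k$, and let $\Phi=3R^2/\zeta$. Since $\tanh$ is increasing and concave on $[0,\infty)$,
$$
\tfrac12s\tanh s\leq\log\cosh s\leq s\tanh s.
$$
We apply this with $s=\sqrt KR$. The upper bound gives $D(x_0)\leq2R^2/\zeta$, hence $Q_0+A_0F_0\leq\Phi$. The lower bound, together with $3\log\cosh s\leq\log\cosh3s$, gives $\{D\leq\Phi\}\subset B_{3R}$. Note also that $\zeta_K(3R)\leq3\zeta$.

**The Lyapunov inequality.** We prove by induction that
$$
D(x_k)\leq\Phi,\qquad Q_k+A_kF_k\leq\Phi. \tag{27}
$$
Assume (27) at step $k$. By (25), $y_k\in B_{3R}$. Write $g=\nabla f(y_k)$, and drop the index $k$ from $\tau_k$, $\gamma_k$ and $A_k$. By (10),
$$
\tau\leq\frac14,\qquad L\gamma\leq\frac13,\qquad d(y_k,x_k)\leq\tau s_k\leq\frac1{\sqrt K}.
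$$
Since $\coth1\leq4/3$, inequalities (12), (11) and (1), combined with convexity, give
$$
\begin{aligned}
D(x_{k+1})&\leq D(y_k)-\frac{2\gamma}{3\zeta}F(y_k)+\gamma^2\|g\|^2,\\
\ell_{k+1}^2&\leq\tau^2s_k^2+2\gamma\big(F_k-F(y_k)\big)+\frac43\gamma^2\|g\|^2,\\
F_{k+1}&\leq F(y_k)-\frac56\gamma\|g\|^2.
\end{aligned} \tag{28}
$$
Insert the first two lines and (23) in (24). We have $2\gamma m_{k+1}/\tau=A$ and $A\tau/2\leq\gamma/\tau\leq A/6$, so
$$
Q_{k+1}\leq Q_k-\frac{A\tau}{3\zeta}F(y_k)+A\big(F_k-F(y_k)\big)+\Big(\frac16+\frac23\Big)A\gamma\|g\|^2.
$$
By the third line of (28), $Q_{k+1}+A_{k+1}F_{k+1}\leq Q_k+A_kF_k$. With (25), this completes the induction.

**An energy inequality.** Multiply the second line of (28) by $m_{k+1}/\tau$, which is at least $m_{k+1}^2$, and use the third line. This gives
$$
s_{k+1}^2\leq(1-\tau_k)s_k^2+A_k(F_k-F_{k+1}).
$$
As $A_k$ increases, the energy $E_k=F_k+s_k^2/A_k$ satisfies
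$$
E_{k+1}\leq E_k-\frac{\tau_ks_k^2}{A_k}. \tag{29}
$$
By Lemma 2(a) and (27), $s_k\leq\sqrt{D(x_k)}+\sqrt{Q_k}\leq2\sqrt\Phi$. Hence $0\leq E_k\leq5\Phi/A_k$.

**Counting the steps.** Fix $\alpha=2^jA_0$, and let $J$ be any finite set of consecutive indices with $A_k\in[\alpha,2\alpha)$. Each of these steps increases $A_k$ by at least $\alpha\tau_k/(3\zeta)$. The total increase is at most $\frac{13}{12}\cdot2\alpha-\alpha$. Together with (29), this gives
$$
\sum_{k\in J}\tau_k\leq4\zeta,\qquad\sum_{k\in J}\tau_ks_k^2\leq2\alpha\cdot\frac{5\Phi}\alpha=\frac{30R^2}\zeta.
$$
By the Cauchy–Schwarz inequality, $\sum_{k\in J}\tau_ks_k\leq11R$. Using (10) and $\sqrt KR\leq\zeta$, we get
$$
|J|\leq\sum_{k\in J}\tau_k\big(4+2\sqrt{L\alpha}+\sqrt Ks_k\big)\leq27\zeta+8\zeta\sqrt{L\alpha}.
$$
At most $\log_2(3LR^2/\varepsilon)$ values of $j\geq0$ satisfy $2^jA_0<\Phi/\varepsilon$. Summing over them, the number of indices with $A_k<\Phi/\varepsilon$ is at most
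$$
27\zeta\log_2\frac{3LR^2}\varepsilon+\frac{8\zeta}{1-2^{-1/2}}\sqrt{\frac{3LR^2}{\zeta\varepsilon}}\leq27\zeta\log_2\frac{3LR^2}\varepsilon+48\sqrt{\frac{\zeta LR^2}\varepsilon}.
$$
For all later indices, (27) gives $F_k\leq\varepsilon$. ∎

## Appendix D. Proof of Theorem 5

After rescaling the metric and the function, we may assume that $K=1$ and $L=3$, so that $R\geq5$. We use the half-space model
$$
M=\{(x,h):x\in\mathbb R^{3n+1},\ h>0\},\qquad\text{with metric }\ \frac{\|\mathrm dx\|^2+\mathrm dh^2}{h^2}.
$$
By homogeneity, the starting point is $(0,1)$. Norms in this appendix are Euclidean. Set
$$
\delta=\Big(\frac R{10n}\Big)^2\leq\frac14,\qquad\Lambda=R-1\geq4.
$$

### D.1. A convex function built from a quadratic

Let $q(x)=\langle x-p,S(x-p)\rangle$, where $\|p\|=1$ and $S$ is symmetric with spectrum in $[\delta,1]$. Let $\Psi(s)$ equal $0$ for $s\leq0$, $s^2/2$ for $0\leq s\leq1$, and $s-1/2$ for $s\geq1$. Define
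$$
f(x,h)=\frac12\log\Big(1+\frac{q(x)}{h^2}\Big)+\frac\delta2\,\Psi(\log h+\Lambda). \tag{30}
$$
This function is nonnegative and vanishes at $(p,e^{-\Lambda})$. A horizontal segment followed by a vertical one joins $(0,1)$ to this minimizer, with total length $1+\Lambda=R$.

**Lemma 3.** *The function $f$ is convex along every geodesic and $3$-smooth.*

*Proof.* Consider a unit-speed geodesic, and put $u=x'/h$ and $\lambda=h'/h$, so that $\|u\|^2+\lambda^2=1$. The functions $1/h$ and $x_i/h$ are restrictions of linear forms in the hyperboloid model. Along the geodesic, each of them therefore equals its second derivative. For $1/h$, this means that $(\log h)''=\lambda^2-1=-\|u\|^2$.

Since $0\leq\Psi'\leq1$ and $0\leq\Psi''\leq1$, the second term of (30) has second derivative in $[-\delta\|u\|^2/2,\ \delta/2]$ almost everywhere. Its first derivative is locally Lipschitz. It thus suffices to show that the first term $G$ of (30) satisfies
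$$
\frac\delta2\|u\|^2\leq G''\leq2.
$$

Set $Y=S^{1/2}(x-p)/h$ and $U=S^{1/2}u$. Then $G=\frac12\log(1+\|Y\|^2)$, $Y'=U-\lambda Y$ and $Y''=Y$. Hence
$$
G''=\frac{\|Y'\|^2+\|Y\|^2}{1+\|Y\|^2}-\frac{2\langle Y,Y'\rangle^2}{(1+\|Y\|^2)^2}.
$$
Choose $\vartheta,\alpha\in[0,\pi/2]$ with $\tan\vartheta=\|Y\|$ and $\sin\alpha=\|U\|$. Since $\|U\|\leq\|u\|$, we have $|\lambda|\leq\cos\alpha$. The triangle inequality then gives
$$
\sin(\alpha-\vartheta)\leq\|Y'\|\cos\vartheta\leq\sin(\alpha+\vartheta).
$$
We can thus write $\|Y'\|\cos\vartheta=\sin\chi$ with $\chi\in[0,\pi/2]$. The two inequalities imply $\alpha\leq\chi+\vartheta\leq\pi-\alpha$.

Now $G''\leq\sin^2\chi+\sin^2\vartheta\leq2$. In the other direction, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
G''&\geq\sin^2\chi+\sin^2\vartheta-2\sin^2\chi\sin^2\vartheta=\sin^2\chi\cos^2\vartheta+\cos^2\chi\sin^2\vartheta\\
&\geq\frac12\sin^2(\chi+\vartheta)\geq\frac12\sin^2\alpha\geq\frac\delta2\|u\|^2.\qquad∎
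\end{aligned}
$$

**Lemma 4.** *If $\|x-p\|^2\geq e^{-\Lambda}$, then $f(x,h)\geq\delta\Lambda/16$ for every $h>0$.*

*Proof.* If $\log h\geq-3\Lambda/4$, the second term of (30) is at least $\frac\delta2(\frac\Lambda4-\frac12)\geq\delta\Lambda/16$. Otherwise, $q(x)/h^2\geq\delta e^{\Lambda/2}$. Since $1+\delta s\geq(1+s)^\delta$ for $s\geq0$, the first term is then at least $\delta\Lambda/4$. ∎

### D.2. Choice of the quadratic

The value and gradient of $f$ at $(x,h)$ are determined by $h$, $q(x)$ and $\nabla q(x)$. We choose $q$ by the classical resisting-oracle construction (Nemirovski and Yudin, 1983).

Let $\theta=(1-\sqrt\delta)/(1+\sqrt\delta)$. Let $C$ be the $2n\times2n$ matrix with $1$ on the diagonal, $-\theta$ just below it and $0$ elsewhere. Its singular values lie in $[1-\theta,1+\theta]$. Let $\bar p=c\,(1,\theta,\dots,\theta^{2n-1})$, with $c>0$ such that $\|\bar p\|=1$. Then $C\bar p=ce_1$.

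For a matrix $O$ with orthonormal columns $o_1,\dots,o_{2n}\in\mathbb R^{3n+1}$, define
$$
q(x)=\frac{\|CO^\top x-ce_1\|^2}{(1+\theta)^2}+\|x-OO^\top x\|^2.
$$
Since $(1-\theta)/(1+\theta)=\sqrt\delta$, this quadratic has the form required in Appendix D.1, with $p=O\bar p$.

Let $x^0,\dots,x^{n-1}$ be the horizontal components of the queries, and let $x^n$ be that of the output. We choose the columns in order, taking $o_i$ orthogonal to the previous columns and to all $x^j$ with $j\leq\min(i-1,n)$. The dimension $3n+1$ leaves room for this.

With this choice, $O^\top x^j$ is supported on its first $j$ coordinates. As $C$ is bidiagonal, $q(x^j)$ and $\nabla q(x^j)$ depend on $O$ only through $o_1,\dots,o_{j+1}$. These columns are fixed before the query $x^j$ is answered. All answers are therefore consistent with the final function.

The output is orthogonal to $o_{n+1},\dots,o_{2n}$. Moreover, $\log(1/\theta)\leq3\sqrt\delta$ because $\delta\leq1/4$. Hence
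$$
\|x^n-p\|^2\geq\sum_{i>n}\bar p_i^2=\frac{\theta^{2n}}{1+\theta^{2n}}\geq e^{-6n\sqrt\delta-1}=e^{-3R/5-1}\geq e^{-\Lambda}.
$$
By Lemma 4 and $\Lambda\geq4R/5$,
$$
F(\hat x)\geq\frac{\delta R}{20}=\frac{R^3}{2000\,n^2}=\frac{LR^3}{6000\,n^2}.
$$
Finally, $\zeta=R\coth R\leq1.01R$ for $R\geq5$, which gives the theorem. ∎
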